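# Sample Splitting in Model-Agnostic Meta-Learning: Fixed and Redrawn Support Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether it matters that Model-Agnostic Meta-Learning (MAML) splits each task's data into support and query halves once, instead of redrawing the split during training. Both choices give unbiased estimates of the same population loss, yet we show that one can generalize while the other does not. With $m$ tasks and $2n$ samples per task, we first prove that MAML with redrawn splits has excess population loss $\mathcal O(1/mn)$ for strongly convex losses and $\mathcal O(1/\sqrt{mn})$ for convex ones. These dimension-free bounds hold for generalized self-concordant losses, such as the logistic loss, at an adaptation stepsize that does not shrink with the strong convexity parameter. Second, we give problems in the same class on which the fixed split has constant excess loss for every $m$ and $n$. On these problems we also determine how much redrawing is needed: with adaptation stepsize $\alpha$, the threshold is a $\Theta(\alpha)$ fraction of the iterations.

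## 1 Introduction

Meta-learning uses data from past tasks to make later tasks easier to learn. MAML [1] does so by training an initialization that works well after a few gradient steps on $K$ samples. Training proceeds in episodes. In each one, the model is adapted on a *support* batch and evaluated on a disjoint *query* batch.

Fallah, Mokhtari and Ozdaglar [2] analyzed MAML when it makes many passes over a finite dataset. They divide the $2n$ samples of each task, once and for all, into a support half and a query half. For $\mu$-strongly convex, $L$-smooth losses with gradient bound $G$ and $\rho$-Lipschitz Hessian, they bound the generalization error by $\mathcal O(G^2(1+\alpha LK)/(\mu mn))$, provided that

$$\alpha\le\min\Big\{\frac1{2L},\ \frac{\mu}{8\rho G}\Big\}.\tag{1}$$

For logistic regression, $\mu$ is the weight decay. Condition (1) thus permits little adaptation under weak regularization, and none without regularization.

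Implementations commonly draw both batches of each episode from the whole pool of a task's samples. The difference looks harmless, since the two empirical objectives have the same expectation and the fixed split only halves the data available for each role. We examine it through two questions.

- *Does redrawing the split let MAML generalize beyond condition (1)?* It does. If third derivatives of the loss are bounded by $R$ times its second derivatives, then $\mu/(\rho G)$ can be replaced by $1/(RG)$ up to a constant (Theorem 1). For logistic regression with bounded features this is a constant stepsize, even when $\mu=0$. Such a derivative bound is also necessary for the population loss to be convex on all tasks (Proposition 2).

- *Can a fixed split really fail there, and how much redrawing repairs it?* It can. Once (1) is violated by a sufficiently large absolute factor, the algorithm of [2] can have constant test error for every sample size, although the population loss remains strongly convex. On our example, redrawing in a fraction $\alpha/64$ of the iterations still fails, and a fraction $128\alpha$ succeeds (Theorem 2). For empirical minimizers, dimension $\mathcal O(mn)$ is enough for the failure (Theorem 3).

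**Related work:** Condition (1) comes from the convexity lemma of [3]. A recent convexity result for a logistic preference loss [6, Lemma C.1] likewise requires $\alpha$ to be at most a multiple of a curvature lower bound. Convergence to stationary points without convexity is studied in [4, 5]. Stability bounds with respect to replacing a whole task appear in [7, 8], and [9] develops a notion of meta-stability for learners built on regularized risk minimization and gradient descent.

The closest study of splitting is [10]. It compares splitting with using the *same* samples for adaptation and evaluation, which changes the expected objective. In our comparison the expected objective never changes. The experiments of [11] find a fixed support pool harmless, and often helpful, for last-layer methods. Our worst-case results for MAML do not contradict them. Exchanging the roles of two folds is familiar as cross-fitting [12], where it recovers a constant factor in efficiency. We know of no earlier result in which it decides whether MAML is consistent.

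Our upper bounds use algorithmic stability [13, 14] and the self-concordance condition of Bach [15]. As in [19], we work with an objective that is convex although its summands are not. Our lower bounds borrow two devices from stochastic convex optimization: a coordinate on which the sample is atypical [16], and a packing that reduces the dimension [17]. Those constructions concern convex objectives. Here the losses are smooth and strongly convex, so ordinary risk minimization generalizes, and the failure is created by the split.

## 2 Problem formulation

Let $\ell(w,z)$ be the loss of model $w$ on data point $z$, and let $\mathcal W$ be a closed convex set of initializations. For a batch $\mathcal D$, let $\hat{\mathcal L}(w,\mathcal D)$ be the average loss over $\mathcal D$. Adaptation takes $J\ge1$ steps,

$$u_0=w,\qquad u_{j+1}=u_j-\alpha\nabla\hat{\mathcal L}(u_j,\mathcal D),$$

and we write $\tau:=\alpha J$. The loss of an episode with support $\mathcal D$ and query $\mathcal D'$ is $\psi(w;\mathcal D,\mathcal D'):=\hat{\mathcal L}(u_J,\mathcal D')$.

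Task $i$ has distribution $p_i$. The population loss is

$$F(w):=\frac1m\sum_{i=1}^m\mathbb E_{\mathcal D\sim p_i^K,\ z\sim p_i}\,\psi(w;\mathcal D,\{z\}).$$

For each task we observe a set $\mathcal S_i$ of $2n$ independent samples from $p_i$, where $n\ge K$. It comes divided into halves $\mathcal S_i^{\rm in}$ and $\mathcal S_i^{\rm out}$ of size $n$. We write $\mathcal S=\{\mathcal S_i\}_{i=1}^m$.

**Algorithm 1: MAML with redrawing probability $\theta\in[0,1]$.** Start from $w^0\in\mathcal W$. For $t=0,\dots,T-1$:

1. Select $r$ of the $m$ tasks uniformly at random. Independently, declare the iteration *redrawn* with probability $\theta$, and *fixed* otherwise.
2. In a fixed iteration, each selected task uses the halves $(\mathcal S_i^{\rm in},\mathcal S_i^{\rm out})$. In a redrawn iteration, it uses a uniformly random division of $\mathcal S_i$ into two halves, for that iteration only.
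3. For each selected task, draw a support batch of $K$ samples without replacement from the first half, and a query batch of $b$ samples with replacement from the second.
4. Let $\Psi_t$ be the average of the $r$ episode losses, and set $w^{t+1}=\mathrm{Proj}_{\mathcal W}(w^t-\beta_t\nabla\Psi_t(w^t))$.

Return $w^T$ or $\bar w^T:=\frac1T\sum_{t<T}w^t$.

The case $\theta=0$, $J=1$ is the algorithm of [2], and $\theta=1$ is ordinary episodic sampling. Algorithm 1 is projected SGD on the empirical loss

$$\hat F_\theta(w,\mathcal S):=\mathbb E[\Psi_t(w)\mid\mathcal S].$$

Support and query samples are disjoint in every episode, so $\mathbb E_{\mathcal S}\hat F_\theta(w,\mathcal S)=F(w)$ for every $\theta$.

Let $w^*$ be a minimizer of $F$ on $\mathcal W$, which we assume exists. The expected *test error*, or excess population loss, of an output $w_{\mathcal S}$ is

$$\mathbb E[F(w_{\mathcal S})-F(w^*)]=\underbrace{\mathbb E[F(w_{\mathcal S})-\hat F_\theta(w_{\mathcal S},\mathcal S)]}_{\text{generalization error}}+\underbrace{\mathbb E[\hat F_\theta(w_{\mathcal S},\mathcal S)-\hat F_\theta(w^*,\mathcal S)]}_{\text{training error relative to }w^*}.\tag{2}$$

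## 3 Theoretical results

We bound the two terms of (2), then show what goes wrong with too little redrawing, and finally turn to unseen tasks. Losses are assumed measurable and integrable in $z$.

**Assumption 1.** There is an open convex set $\mathcal U$, containing every point within distance $\tau G$ of $\mathcal W$, on which each $\ell(\cdot,z)$ is $C^3$. For some $\mu\ge0$ and $L,G,R>0$, and for all $z$:

1. $\mu I\preceq\nabla^2\ell(w,z)\preceq LI$ on $\mathcal U$;
2. $\|\nabla\ell(w,z)\|\le G$ on $\mathcal W$;
3. $|\nabla^3\ell(w,z)[a,v,v]|\le R\,\|a\|\,v^\top\nabla^2\ell(w,z)v$ on $\mathcal U$, for all vectors $a,v$.

With features of norm at most one, the logistic loss satisfies this with $\mu=0$, $L=1/4$ and $G=R=1$. Adding weight decay does not increase $R$. A $C^3$ loss satisfying the assumptions of [2] satisfies item 3 with $R=\rho/\mu$.

Our stepsize condition is

$$\tau\le\min\Big\{\frac1{4L},\ \frac{\eta}{16RG}\Big\},\qquad\eta:=\max\Big\{\theta,\frac\mu L\Big\}.\tag{3}$$

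For $\theta=1$, $J=1$ and $R=\rho/\mu$, this is (1) up to a factor of two. For $\theta=1$ and unregularized logistic regression, it reads $\alpha J\le1/16$.

### 3.1 Training error

Under (3) an episode loss can be nonconvex, so a single update can push two models apart. The next lemma shows that this does not happen on average.

**Lemma 1.** Suppose Assumption 1 and (3) hold. For every dataset $\mathcal S$, the function $\hat F_\theta(\cdot,\mathcal S)$ is $\mu/5$-strongly convex on $\mathcal W$ (convex if $\mu=0$), and hence so is $F$. Moreover, for $\beta\le1/(5L)$ and $w,w'\in\mathcal W$,

$$\mathbb E\,\big\|(w-\beta\nabla\Psi_t(w))-(w'-\beta\nabla\Psi_t(w'))\big\|\le\Big(1-\frac{\beta\mu}{10}\Big)\|w-w'\|,$$

where the expectation is over the sampling in iteration $t$.

The proof is in Appendix A, and its idea is visible when $J=1$. If $f$ and $q$ are the support and query losses, then

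$$v^\top\nabla^2\psi(w)v=v_1^\top\nabla^2q(u_1)v_1-\alpha\nabla^3f(w)[\nabla q(u_1),v,v],\qquad v_1=(I-\alpha\nabla^2f(w))v.$$

The first term gains the curvature of the *query* loss. The second loses at most about $\alpha RG$ times the curvature of the *support* loss. With a fixed split these two curvatures can be unrelated. After redrawing they have the same mean, exactly and for every dataset, so no concentration argument is needed.

**Proposition 1.** Suppose Assumption 1 and (3) hold. Fix $\mathcal S$ and $w\in\mathcal W$ with $\|w^0-w\|\le\Delta$. Then

$$\mathbb E\hat F_\theta(\bar w^T,\mathcal S)-\hat F_\theta(w,\mathcal S)\le\begin{cases}\dfrac{\Delta^2}{2\beta T}+\beta G^2&\text{if }\beta_t\equiv\beta,\\[2ex]\dfrac{5L\Delta^2}{2T}+\dfrac{4G^2(1+\log T)}{\mu T}&\text{if }\mu>0\text{ and }\beta_t=\dfrac1{5L+\mu(t+1)/5}.\end{cases}$$

This follows from Lemma 1 by the usual SGD argument, given in Appendix B.

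### 3.2 Generalization error with redrawing

Let $\Sigma_t:=\sum_{s<t}\beta_s$ and $\Gamma:=\min\{10/\mu,\ \Sigma_T\}$.

**Theorem 1.** Suppose Assumption 1 and (3) hold and $\beta_t\le1/(5L)$. Then either output $w_{\mathcal S}$ of Algorithm 1 satisfies

$$\big|\mathbb E[F(w_{\mathcal S})-\hat F_\theta(w_{\mathcal S},\mathcal S)]\big|\le\frac{7G^2\,\Gamma}{mn}.$$

The bound does not depend on the dimension, on $K$ or on $J$. Combining it with Proposition 1 bounds the test error. Both results are proved in Appendix C.

**Corollary 1.** Suppose Assumption 1 and (3) hold, and let $\|w^0-w^*\|\le\Delta$.

(a) If $\mu>0$, the decreasing schedule of Proposition 1 gives

$$\mathbb E F(\bar w^T)-F(w^*)\le\frac{70G^2}{\mu mn}+\frac{5L\Delta^2}{2T}+\frac{4G^2(1+\log T)}{\mu T}.$$

The exact minimizer of $\hat F_\theta$ has expected test error at most $70G^2/(\mu mn)$.

(b) For any $\mu\ge0$, the choices $T\ge\max\{mn,\,5L\Delta\sqrt{mn}/G\}$ and $\beta_t\equiv\Delta\sqrt{mn}/(GT)$ give

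$$\mathbb E F(\bar w^T)-F(w^*)\le\frac{9G\Delta}{\sqrt{mn}}.$$

These are the classical rates of stochastic convex optimization with $mn$ samples.

**Remark 1.** The proofs remain valid if a redrawn iteration merely swaps the two given halves with probability $1/2$. What matters is that each sample serves in both roles, and the number of possible episodes is irrelevant.

One may ask whether item 3 of Assumption 1 is only a convenience. The next result, proved in Appendix D, shows that it is forced by convexity of the population loss, as soon as linear losses are allowed. Linear losses are the limiting form of the logistic loss on badly misclassified points.

**Proposition 2.** Fix $\alpha,G>0$, $K\ge1$ and $J=1$. Let $f:\mathbb R^d\to\mathbb R$ be convex, $C^3$ and $L$-smooth. Consider the tasks whose loss is $f$ with probability $\pi$ and $\langle g,\cdot\rangle$ otherwise. If the population MAML loss is convex on $\mathbb R^d$ for all $\pi\in(0,1)$ and $\|g\|\le G$, then $f$ satisfies item 3 with $R=5/(\alpha G)$.

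Thus the requirement $\alpha RG=\mathcal O(1)$, which (3) imposes at $\theta=1$, is needed for convexity even with infinite data.

### 3.3 Overfitting with a fixed split

We now show that the factor $\eta$ in (3) cannot be removed. In this subsection $J=1$, while $m,n,r,b$ and $K\le n$ are arbitrary.

**Theorem 2.** Let $0<\alpha\le1/128$ and $0\le\mu\le\alpha/64$. There is a problem in dimension $3\cdot4^{mn}+1$ that satisfies Assumption 1 on the whole space with $L=G=2$ and $R=4$, has a $2$-Lipschitz Hessian, and has the following properties for every $\theta\le\alpha/64$.

(a) With probability at least $0.95$, every local minimizer of $\hat F_\theta(\cdot,\mathcal S)$ on $\mathcal W$ has test error at least $1/5$.

(b) There is a data-independent $w^0$ such that both outputs of Algorithm 1 have expected test error at least $10^{-3}$ whenever

$$\beta_t\le\frac18\quad\text{and}\quad\Sigma_{\lfloor T/2\rfloor}\ge\frac{25\,mn\log(120mn)}{\alpha}.$$

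On the same problem, (3) holds for every $\theta\ge128\alpha$, so Theorem 1 and Corollary 1 apply to these values of $\theta$.

The proof is in Appendix E. In high dimension, some coordinate has curvature of order one on every support sample and only $\mu$ on every query sample. Moving along this coordinate makes the model worse on the support samples. That enlarges the adaptation step in a direction that helps the query samples, and the fixed split rewards the move. Fresh query samples do have curvature along that coordinate, so the move is costly at test time.

**Remark 2.** Take $\alpha=1/128$, $\mu=\alpha/64$, $\beta_t\equiv1/(10mn)$, and $T$ a sufficiently large constant multiple of $(mn)^2\log(120mn)$. With these identical settings, the expected test error is $\mathcal O(1/mn)$ for $\theta=1$ and at least $10^{-3}$ for $\theta=0$.

**Remark 3.** On this problem, (1) reads $\alpha\le\mu/32$, and failure occurs when $\alpha\ge64\mu$. The schedule of [2, Proposition 2] has $\beta_t\le1/8$ and $\Sigma_T\to\infty$, so part (b) covers it for large $T$. Hence the term $\mu/(\rho G)$ in (1) is sharp up to an absolute constant for the algorithm of [2], even among problems whose population loss is strongly convex.

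For exact minimizers the exponential dimension is unnecessary, as we prove in Appendix F.

**Theorem 3.** There are positive absolute constants $\alpha,\mu,L,G,R,c$, satisfying (3) at $\theta=1$, such that the following holds. For all $m,n,K$, some problem in dimension $\mathcal O(mn)$ satisfies Assumption 1 and has these two properties:

- With probability at least $0.95$, every global minimizer of $\hat F_0$ has test error at least $c$.
- The minimizer of $\hat F_1$ has expected test error $\mathcal O(1/mn)$.

Appendix G exhibits the same mechanism in ordinary logistic regression.

### 3.4 Generalization to an unseen task

Suppose $p_1,\dots,p_m$ and the test task are drawn independently from a distribution $\Pi$. Let $F_\Pi$ be the expected post-adaptation loss on the test task.

**Corollary 2.** Theorem 1 and Corollary 1 hold with $F_\Pi$ in place of $F$ and $m$ in place of $mn$. The lower bounds of Theorems 2 and 3 hold for $F_\Pi$ without change.

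The first claim is proved in Appendix C. For the second, all tasks in our constructions have the same distribution, so $\Pi$ can be a point mass. In particular, the failure of the fixed split involves no distribution shift.

## 4 Conclusion and future work

The choice between a fixed and a redrawn split leaves the expected MAML objective unchanged, but it can decide whether multi-pass training generalizes. Redrawing gives the classical convex rates at a constant adaptation stepsize for self-concordant losses. For $L$, $G$ and $R$ as in Theorem 2, the largest stepsize at which Algorithm 1 has dimension-free guarantees is of order $\max\{\theta,\mu\}$.

Our lower bound for the iterates uses exponential dimension, and the linear-dimension bound covers only empirical minimizers. We have not determined the smallest dimension in which the iterates fail, and we have not optimized constants. It would also be useful to understand the role of the split for first-order variants of MAML and for nonconvex models.

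# Appendix

## A Intermediate results

Write $\|v\|_H=(v^\top Hv)^{1/2}$. If $0\preceq H\preceq LI$, then $\|Hv\|\le\sqrt L\|v\|_H$ and $\|v\|_H\le\sqrt L\|v\|$.

Any average $f$ of losses inherits Assumption 1. On $\mathcal U$ it satisfies

$$\nabla^2f(u)\preceq e^{R\|u-w\|}\nabla^2f(w),\qquad|\nabla^3f(u)[a,v,v']|\le R\|a\|\,\|v\|_{\nabla^2f(u)}\|v'\|_{\nabla^2f(u)}.\tag{4}$$

The first inequality follows from item 3 and Grönwall's inequality along a segment [15]. The second follows by polarization. In particular, $\nabla^2f$ is $RL$-Lipschitz.

Put $\varepsilon:=\tau RG$. By (3), $\varepsilon\le\eta/16\le1/16$.

**Lemma 2.** Suppose Assumption 1 and (3) hold. Consider an episode with support loss $f$ and query loss $q$, a point $w\in\mathcal W$, and a vector $v$. Set $v_j=(\partial u_j/\partial w)v$ and

$$A=\|v\|_{\nabla^2f(w)},\qquad B=\|v\|_{\nabla^2q(w)},\qquad X=\|v_J\|_{\nabla^2q(u_J)}.$$

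Then:

(a) $\|\nabla\psi(w)\|\le5G/4$.

(b) $X^2\ge\frac9{16}\mu\|v\|^2$ and $B\le e^{1/32}X+0.3A$.

(c) $v^\top\nabla^2\psi(w)v\ge X^2-1.75\,\varepsilon A^2$ and $\|\nabla^2\psi(w)v\|\le\sqrt L\,(X+1.5\,\varepsilon A)$.

(d) Replacing one support sample changes $\nabla\psi(w)$ by at most $G/K$.

*Proof.* We have $\nabla f(u_{j+1})=(I-\alpha\bar H)\nabla f(u_j)$, where $\bar H$ is the mean Hessian on the segment from $u_j$ to $u_{j+1}$. By induction, $\|\nabla f(u_j)\|\le G$ and $\|u_j-w\|\le j\alpha G\le\tau G$. Every loss therefore has gradient norm at most $G+L\tau G\le5G/4$ at $u_j$.

Let $H_j=\nabla^2f(u_j)$. The Jacobian $\partial u_J/\partial w$ is the product of the matrices $I-\alpha H_j$, so its singular values lie in $[(1-\alpha L)^J,1]\subset[3/4,1]$. This proves (a) and the first part of (b).

Write $\|\cdot\|_j$ for $\|\cdot\|_{H_j}$. Since $v_{j+1}=v_j-\alpha H_jv_j$ and $\alpha L\le1/4$,

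$$\|v_{j+1}-v\|^2\le\|v_j-v\|^2-\tfrac74\alpha\|v_j\|_j^2+2\alpha\|v_j\|_j\|v\|_j.$$

Sum over $j<J$, use $v_0=v$, and apply Cauchy–Schwarz. Since $\|v\|_j^2\le e^{1/16}A^2$ by (4), we obtain

$$\sum_{j<J}\|v_j\|_j^2\le\Big(\frac87\Big)^2e^{1/16}JA^2\le1.4\,JA^2,\qquad\sum_{j<J}\|v_j\|_j\le1.2\,JA.\tag{5}$$

It follows that $\sqrt L\|v_J-v\|\le\alpha L\sum_{j<J}\|v_j\|_j\le0.3A$. Also $\|v_J\|_{\nabla^2q(w)}\le e^{1/32}X$ by (4). The triangle inequality completes (b).

For (c), the chain rule gives

$$\nabla^2\psi(w)[v,v']=v_J^\top\nabla^2q(u_J)v'_J-\alpha\sum_{j<J}\nabla^3f(u_j)[g_j,v_j,v'_j].$$

Here $g_j=(I-\alpha H_{j+1})\cdots(I-\alpha H_{J-1})\nabla q(u_J)$ has norm at most $5G/4$. Taking $v'=v$ and using (4) and (5) gives the first bound. For the second, take a unit vector $v'$, so that $\|v'_j\|\le1$ for all $j$, and use (4) and (5) again.

For (d), mark the perturbed quantities with tildes. Gradient steps on $f$ are nonexpansive, and $\|\nabla f(\tilde u_j)-\nabla\tilde f(\tilde u_j)\|\le2.5G/K$. Hence $\|u_j-\tilde u_j\|\le2.5\tau G/K$, and

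$$\|H_j-\tilde H_j\|\le\frac LK+RL\cdot\frac{2.5\tau G}K\le\frac{1.2L}K.$$

The two Jacobians are products of contractions, so they differ by at most $1.2\tau L/K\le0.3/K$. The gradients of $\psi$ therefore differ by at most

$$\frac{0.3}K\cdot\frac{5G}4+L\cdot\frac{2.5\tau G}K\le\frac GK.\qquad\blacksquare$$

*Proof of Lemma 1.* Fix $\mathcal S$, $w\in\mathcal W$ and $v$. Let $h$ be the mean of $v^\top\nabla^2\ell(w,z)v$ over all $2mn$ samples, so that $\mu\|v\|^2\le h\le L\|v\|^2$. Consider one episode from a uniformly random task.

In a redrawn iteration, $\mathbb EA^2=\mathbb EB^2=h$. Lemma 2(b) and Minkowski's inequality then give $\mathbb EX^2\ge0.49e^{-1/16}h\ge0.45h$. In a fixed iteration, $\mathbb EA^2\le2h$ and $X^2\ge0.45\mu\|v\|^2$. Averaging over the two cases,

$$\mathbb EX^2\ge0.45\big(\theta h+(1-\theta)\mu\|v\|^2\big)\ge0.45\max\{\eta h,\ \mu\|v\|^2\},$$

$$\varepsilon\,\mathbb EA^2\le\frac{\eta h}8\le\frac{\mathbb EX^2}{3.6}.$$

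Lemma 2(c) now yields

$$\mathbb E\,v^\top\nabla^2\psi\,v\ge\tfrac12\mathbb EX^2\ge\tfrac\mu5\|v\|^2,\qquad\mathbb E\|\nabla^2\psi\,v\|^2\le2L\,\mathbb EX^2+4.5L\varepsilon^2\,\mathbb EA^2\le2.5L\,\mathbb EX^2.$$

The first inequality is the convexity claim. For $\beta\le1/(5L)$, the two together give

$$\mathbb E\|(I-\beta\nabla^2\psi)v\|^2\le\|v\|^2-\tfrac\beta2\mathbb EX^2\le(1-\beta\mu/5)\|v\|^2.$$

By Jensen's inequality, the same bound holds for the average $\Psi_t$ of $r$ episodes. Hence $\mathbb E\|(I-\beta\nabla^2\Psi_t)v\|\le(1-\beta\mu/10)\|v\|$ at every point of $\mathcal W$. Integrating along the segment from $w'$ to $w$, with $v=w-w'$, finishes the proof. $\blacksquare$

## B Proof of Proposition 1

We follow the standard argument [18]. Let $d_t=\mathbb E\|w^t-w\|^2$. Nonexpansiveness of the projection, Lemma 1 and Lemma 2(a) give

$$\mathbb E\hat F_\theta(w^t,\mathcal S)-\hat F_\theta(w,\mathcal S)\le\Big(\frac1{2\beta_t}-\frac\mu{10}\Big)d_t-\frac{d_{t+1}}{2\beta_t}+\frac{25}{32}\beta_tG^2.$$

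Sum over $t<T$. For constant steps, the distance terms total at most $\Delta^2/(2\beta)$. For the decreasing schedule they telescope to at most $5L\Delta^2/2$, and $\Sigma_T\le5(1+\log T)/\mu$. Divide by $T$ and use convexity. $\blacksquare$

## C Proof of Theorem 1

**Step 1: stability.** Let $\tilde{\mathcal S}$ differ from $\mathcal S$ in one sample. Run Algorithm 1 on both datasets with the same random indices.

The affected task is selected with probability $r/m$, and then has weight $1/r$. Given that it is selected, the changed sample enters the support batch with probability at most $K/n$. Its expected number of appearances in the query batch is at most $b/n$. By Lemma 2(a) and (d), for every $w\in\mathcal W$,

$$\mathbb E\|\nabla\Psi_t(w)-\nabla\tilde\Psi_t(w)\|\le\frac1m\Big(\frac Kn\cdot\frac GK+\frac bn\cdot\frac{2.5G}b\Big)=\frac{3.5G}{mn}.$$

The pair $(w^t,\tilde w^t)$ is independent of the sampling in iteration $t$. By Lemma 1, $\delta_t:=\mathbb E\|w^t-\tilde w^t\|$ satisfies

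$$\delta_{t+1}\le(1-\beta_t\mu/10)\,\delta_t+\frac{3.5\,\beta_tG}{mn}.$$

Induction gives $\delta_t\le\delta:=3.5G\Gamma/(mn)$ for all $t\le T$. The averaged iterates obey the same bound.

**Step 2: generalization.** Fix $K+1$ distinct positions in $\mathcal S_i$, holding the samples $z_1,\dots,z_{K+1}$. Regard the first $K$ as the support and the last as the query. Let $z'_1,\dots,z'_{K+1}$ be fresh samples from $p_i$, and define

$$h_k(w)=\psi(w;z'_1,\dots,z'_k,z_{k+1},\dots,z_{K+1})-\psi(w;z'_1,\dots,z'_{k-1},z_k,\dots,z_{K+1}).$$

Exchanging $z_k$ and $z'_k$ preserves the joint distribution and negates $h_k$. It also turns $\mathcal S$ into a dataset $\mathcal S^{(k)}$ that differs in one sample. Therefore

$$\mathbb Eh_k(w_{\mathcal S})=\tfrac12\mathbb E\big[h_k(w_{\mathcal S})-h_k(w_{\mathcal S^{(k)}})\big].$$

By Lemma 2, $h_k$ is $(G/K)$-Lipschitz on $\mathcal W$ for $k\le K$, and $h_{K+1}$ is $2.5G$-Lipschitz. Thus

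$$\Big|\sum_{k=1}^{K+1}\mathbb Eh_k(w_{\mathcal S})\Big|\le1.75\,G\delta\le\frac{7G^2\Gamma}{mn}.$$

The sum telescopes to the expected population loss on task $i$ minus the expected loss of the chosen episode. The objective $\hat F_\theta$ is a convex combination of such episode losses. Its weights do not depend on the data and total $1/m$ for each task. Averaging proves the theorem. $\blacksquare$

### C.1 Proof of Corollaries 1 and 2

Insert Proposition 1 and Theorem 1 into (2). This gives the first claim of (a). In (b), the choice of $T$ ensures $\beta\le1/(5L)$, and the three resulting terms total at most $(\frac12+1+7)G\Delta/\sqrt{mn}$.

If $\mu>0$, then $\mathcal W$ has diameter at most $2G/\mu$. Proposition 1 and strong convexity then show that $\bar w^T$ converges in mean square to the minimizer of $\hat F_\theta$, uniformly in $\mathcal S$. Since $F$ is Lipschitz on $\mathcal W$, letting $T\to\infty$ gives the second claim of (a).

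For Corollary 2, replace a whole set $\mathcal S_i$. The expected change of the gradient in Step 1 is then at most $2.5G/m$, so the outputs differ by at most $2.5G\Gamma/m$ in expectation. The sets $\mathcal S_i$ are i.i.d., and each task's empirical loss is $1.25G$-Lipschitz with mean $F_\Pi$. Exchanging $\mathcal S_i$ with an independent copy bounds the generalization error by $3.125\,G^2\Gamma/m$. The rest is unchanged. $\blacksquare$

## D Proof of Proposition 2

Expand the population loss in powers of $\pi$. Episodes containing no copy of $f$ are affine in $w$. A single copy is either the query loss or one of the $K$ support losses. At each $w$, the Hessian of the population loss is therefore

$$\pi\,\nabla^2\big[f(w-\alpha g)-\alpha\langle g,\nabla f(w)\rangle\big]+\mathcal O(\pi^2).$$

Convexity for all small $\pi$ implies $\alpha\nabla^3f(w)[g,v,v]\le v^\top\nabla^2f(w-\alpha g)v$.

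Fix $w$, $v$, a unit vector $a$ and $\delta>0$. Set $h(s)=\delta+v^\top\nabla^2f(w+s\alpha Ga)v$. Choosing $g=tGa$ gives

$$t\,h'(s)\le h(s-t)\qquad\text{for all }s\in\mathbb R,\ |t|\le1.\tag{6}$$

Since $\delta\le h\le\delta+L\|v\|^2$, taking $t=\pm1$ shows that $\Lambda:=\sup|h'|/h$ is finite.

Suppose $\Lambda>1$. Applying (6) at the point $s+t$ gives $h'(s+t)\le h(s)/t$ for $0<t\le1$. Hence

$$h(s+1)\le h(s+1/\Lambda)+h(s)\int_{1/\Lambda}^1\frac{dt}t\le(e+\log\Lambda)\,h(s).$$

By reflection, $h(s-1)$ obeys the same bound. Using (6) with $t=\pm1$ once more, we get $\Lambda\le e+\log\Lambda$, which forces $\Lambda<5$.

In all cases, then, $|h'(0)|\le5h(0)$. Letting $\delta\to0$ gives $\alpha G\,|\nabla^3f(w)[a,v,v]|\le5\,v^\top\nabla^2f(w)v$. $\blacksquare$

## E Proof of Theorem 2

**Step 1: the problem.** Let $N=2mn$ and $d=3\cdot2^N$. Each task is uniform on $\{0,1\}^d$. Write $w=(x,y)\in\mathbb R^d\times\mathbb R$, and let $\mathcal W=\{(x,0):\|x\|\le1\}$. With $s_z(x)=\frac12\sum_jz_jx_j^2$, define

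$$\ell(w,z)=\frac\mu2\|w\|^2+y+s_z(x)+\frac{y^2}2+\frac14\sin(y)\big(1-e^{-s_z(x)}\big).$$

To match the conventions of [2], one may add a constant to make $\ell$ nonnegative, and append an unused uniform variable to $z$ to make the tasks non-atomic.

Let $P_z$ be the projection that zeroes each $x_j$ with $z_j=0$. Then $\ell=\frac\mu2\|w\|^2+y+\Phi(P_zw)$, where

$$\Phi(w)=\tfrac12\|w\|^2+\tfrac14\chi(w),\qquad\chi(x,y)=\sin(y)\big(1-e^{-\|x\|^2/2}\big).$$

Both factors of $\chi$ have derivatives of orders $0,1,2$ bounded in norm by $1$. Their third derivatives are bounded by $\sup_{s\ge0}(s^3+3s)e^{-s^2/2}<2.7$. The product rule gives $\|\nabla^2\chi\|\le2$ and $\|\nabla^3\chi\|\le2.7\cdot2^{3/2}<8$.

Thus $\frac12I\preceq\nabla^2\Phi\preceq\frac32I$ and $\|\nabla^3\Phi\|\le2$. It follows that

$$|\nabla^3\ell[a,v,v]|\le2\|a\|\,\|P_zv\|^2\le4\|a\|\,v^\top\nabla^2\ell\,v.$$

On $\mathcal W$, we have $\|\nabla\ell\|^2\le(1+\mu)^2+(5/4)^2\le4$. This verifies the stated constants. Condition (3) holds when $\theta\ge128\alpha$.

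**Step 2: episode gradients.** Consider support $\mathcal D$ and a single query $\tilde z$. Let $\bar z$ be the mean of $\mathcal D$. Adaptation sends $(x,0)\in\mathcal W$ to $(x',y')$, where

$$x'_j=(1-\alpha(\mu+\bar z_j))x_j,\qquad y'=-\alpha\Big(1+\frac1{4K}\sum_{z\in\mathcal D}\big(1-e^{-s_z(x)}\big)\Big).$$

Differentiating gives $\partial\psi/\partial x_j=c_jx_j$, with

$$c_j=(1-\alpha(\mu+\bar z_j))^2(\mu+\lambda\tilde z_j)-\frac\alpha K\sum_{z\in\mathcal D}\omega_zz_j.\tag{7}$$

The quantities

$$\lambda=1+\tfrac14\sin(y')e^{-s_{\tilde z}(x')},\qquad\omega_z=\tfrac14e^{-s_z(x)}\,\partial_y\ell((x',y'),\tilde z)$$

do not depend on $j$. Since $y'\in[-5\alpha/4,-\alpha]$, the derivative $\partial_y\ell$ lies in $[0.99,1.25]$. Together with $s_z(x)\le1/2$, this gives

$$\lambda\in[0.99,1],\qquad\omega_z\in[1/7,1/3],\qquad-\alpha/3\le c_j\le1.01.$$

For fresh samples, $\tilde z_j=1$ with probability $1/2$, so (7) gives $\mathbb Ec_j\ge0.4$. Integrating along a ray from the origin,

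$$F(x,0)-F(0)\ge\|x\|^2/5.\tag{8}$$

**Step 3: atypical coordinates.** Call bit $j$ of a sample *deviant* if it is $0$ and the sample lies in some $\mathcal S_i^{\rm in}$, or if it is $1$ and the sample lies in some $\mathcal S_i^{\rm out}$. Let $k_j$ be the number of samples whose bit $j$ is deviant. The $k_j$ are independent $\mathrm{Binomial}(N,1/2)$ variables. So the set $\mathcal I=\{j:k_j=0\}$ is empty with probability at most $e^{-3}<0.05$.

Assume $\mathcal I\ne\emptyset$. All coordinates in $\mathcal I$ share one coefficient $c_*$ in (7). Let $\phi_j\in[0,2]$ be the fraction of support samples whose bit $j$ is deviant, plus the corresponding fraction of query samples. From (7) and $\mu\le\alpha/64$,

$$\begin{aligned}&\text{in a fixed iteration:}&&c_*\le\mu-\alpha/7\le-\alpha/8,\qquad c_j-c_*\ge\alpha\phi_j/7;\\&\text{in any iteration:}&&|c_j-c_*|\le\phi_j.\end{aligned}\tag{9}$$

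The last bound holds because (7) is $1$-Lipschitz in $\tilde z_j$, and changing a fraction $\phi$ of the support bits changes it by at most $(2\alpha(1+\mu)+\alpha/3)\phi$.

These inequalities survive averaging over queries and tasks. From now on, $c_j$, $c_*$ and $\phi_j$ denote the averages within an iteration. In both kinds of iteration, $\mathbb E\phi_j=k_j/(mn)$.

By (9), $\mathbb Ec_*\le-(1-\theta)\alpha/8+1.01\theta<0$ throughout $\mathcal W$. Hence $\hat F_\theta$ is strictly decreasing in $|x_j|$ for $j\in\mathcal I$. Every local minimizer therefore has $\|x\|=1$, and (8) proves part (a).

**Step 4: the iterates concentrate on $\mathcal I$.** Start from $x^0=d^{-1/2}(1,\dots,1)$. An iteration multiplies $x_j$ by $1-\beta_tc_j\in[0.87,1.001]$, and the projection then rescales all coordinates equally. So all coordinates stay positive, and those in $\mathcal I$ keep a common value $x_*^t$. Define

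$$\xi_t=\sqrt{|\mathcal I|}\,x_*^t,\qquad Q_t=\frac1{|\mathcal I|}\sum_{j\notin\mathcal I}\Big(\frac{x_j^t}{x_*^t}\Big)^2,$$

so that $\|x^t\|^2=\xi_t^2(1+Q_t)$. If $\mathcal I$ is empty, set $\xi_t=Q_t=0$.

By (9), the $j$th term of $Q_t$ is multiplied by at most $1-\beta_t\alpha\phi_j/8$ in a fixed iteration. In a redrawn iteration it is multiplied by at most $1+3\beta_t\phi_j$. Since $\theta\le\alpha/64$, the conditional mean of this factor, given $\mathcal S$ and the past, is at most

$$1-\frac{\beta_tk_j}{mn}\Big(\frac{(1-\theta)\alpha}8-3\theta\Big)\le e^{-\gamma\beta_tk_j},\qquad\gamma:=\frac\alpha{16mn}.$$

Thus $Q_t$ is a nonnegative supermartingale with $Q_0\le d$. Averaging over $\mathcal S$ as well,

$$\mathbb EQ_t\le d\,\mathbb E\big[e^{-\gamma\Sigma_tk_1}\mathbf 1\{k_1\ge1\}\big]=3\big((1+e^{-\gamma\Sigma_t})^N-1\big).$$

Let $t_0$ be the first time with $\Sigma_{t_0}\ge\gamma^{-1}\log(60N)$. Then $\mathbb EQ_{t_0}\le3(e^{1/60}-1)<0.1$.

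**Step 5: the mass on $\mathcal I$ becomes large.** Let $Y_t=1-\beta_t\alpha/5$ in a fixed iteration and $Y_t=1+3\beta_t$ in a redrawn one. These variables are independent and satisfy $\mathbb EY_t\le e^{-\alpha\beta_t/8}$. By (9) and $\beta_t\le1/8$, we have $(1-\beta_tc_*)^{-2}\le Y_t$.

When $\mathcal I\neq\emptyset$, the projected update gives

$$\xi_{t+1}^{-2}=\max\big\{(1-\beta_tc_*)^{-2}\xi_t^{-2},\ 1+Q_{t+1}\big\}.$$

Since $\xi_0^{-2}=1+Q_0$, unrolling yields

$$\xi_t^{-2}\le\max_{0\le s\le t}\,(1+Q_s)\prod_{u=s}^{t-1}Y_u.\tag{10}$$

Fix $t$ with $\Sigma_t\ge25mn\log(120mn)/\alpha$. Since $\Sigma_{t_0}\le16mn\log(120mn)/\alpha+1/8$, we have $\Sigma_t-\Sigma_{t_0}\ge(8/\alpha)\log(11d)$.

A nonnegative supermartingale $M$ satisfies $\mathbb P(\sup_kM_k>a)\le\mathbb EM_0/a$. Therefore each of the following events fails with probability at most $0.1$:

$$\sup_{s\ge0}Q_s\le10d,\qquad\sup_{s\ge t_0}Q_s\le1,\qquad\max_{s\le t}\prod_{u=s}^{t-1}Y_ue^{\alpha\beta_u/8}\le10.$$

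For the third event, the products form a supermartingale as $s$ decreases from $t$.

With probability at least $0.65$, all three events hold and $\mathcal I\ne\emptyset$. In that case the terms of (10) with $s<t_0$ are at most $10$, and the remaining terms are at most $20$. Hence

$$\mathbb E\xi_t\ge\frac{0.65}{\sqrt{20}}>\frac17.$$

This applies to every $t\ge\lfloor T/2\rfloor$. The coordinates in $\mathcal I$ are equal and positive, so $\|\bar x^T\|\ge\frac1T\sum_{t<T}\xi_t$. Both outputs therefore have expected norm at least $1/14$. By (8) and Jensen's inequality, their expected test error is at least $1/980$. $\blacksquare$

## F Proof of Theorem 3

**The problem.** Let $M=3\cdot4^{mn}$. Choose unit vectors $v_1,\dots,v_M\in\mathbb R^d$ with pairwise inner products at most $1/50$. By Hoeffding's inequality and a union bound, normalized random sign vectors achieve this with $d=\mathcal O(\log M)=\mathcal O(mn)$.

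Each task is uniform on $\{0,1\}^M$. Take $\alpha=10^{-7}$ and $\mu=10^{-9}$, and let

$$\mathcal W=\{(x,0):\|x\|\le1\},\qquad\mathcal U=\{(x,y):\|x\|<1.01,\ |y|<0.01\}.$$

With $\varphi(t)=(t-3/4)_+^4$, define

$$\ell(w,z)=\frac\mu2\|w\|^2+y+\sum_{j=1}^Mz_j\,\varphi(\langle v_j,x\rangle+y).$$

At any point of $\mathcal U$, at most one argument of $\varphi$ reaches $3/4$. Indeed, two such arguments would give $1.48<\langle v_i+v_j,x\rangle\le1.01\sqrt{2.04}<1.45$.

Items 1 and 2 of Assumption 1 follow with $L=G=2$. For item 3, the AM–GM inequality gives $\varphi'''\le\sqrt{24/\mu}\,(\mu/2+\varphi'')$. Since $\|(v_j,1)\|=\sqrt2$, we may take $R=7/\sqrt\mu$. These constants satisfy (3) at $\theta=1$, so Corollary 1(a) proves the claim about $\hat F_1$.

**The fixed split.** From $(x,0)\in\mathcal W$, adaptation moves by at most $2\alpha$. The new last coordinate is

$$y'=-\alpha\Big(1+\sum_j\bar z_j\,\varphi'(\langle v_j,x\rangle)\Big)\ge-\frac{17\alpha}{16}.$$

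Every episode loss is at least $y'$. If $\max_j\langle v_j,x\rangle\le7/8$, then $\varphi'\le1/128$ in this formula, and so $\hat F_0((x,0),\mathcal S)\ge-129\alpha/128$.

As in Appendix E, with probability at least $0.95$ some bit $j$ equals $1$ on all support halves and $0$ on all query halves. At $(v_j,0)$, every fixed episode then has $y'=-17\alpha/16$. After adaptation the $j$th argument still exceeds $3/4$, so all the other terms of the sum vanish. The $j$th term is absent from every query loss. Hence

$$\hat F_0((v_j,0),\mathcal S)\le\mu-\frac{17\alpha}{16}<-\frac{129\alpha}{128}.$$

Every global minimizer $(x,0)$ therefore has $\langle v_k,x\rangle>7/8$ for some $k$. After adaptation on any batch, the $k$th argument exceeds $0.85$. A fresh query has $z_k=1$ with probability $1/2$, so

$$F(x,0)\ge\tfrac12\cdot10^{-4}-\frac{17\alpha}{16}.$$

Since $F(0)=\mu\alpha^2/2-\alpha<0$, the test error is at least $c=4\cdot10^{-5}$. $\blacksquare$

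## G A toy example

Consider logistic regression, $\ell(w,z)=\log(1+e^{-\langle w,z\rangle})$, where $z$ is the feature vector multiplied by its label. Let $w=(x,y)\in\mathbb R^d\times\mathbb R$ with $d=mn$, and let $\mathcal W=\{y=0\}$. Thus the intercept $y$ starts at zero and is learned during adaptation.

In every task, $z=(0,1)$ with probability $1/2$, and $z=(e_j,1)$ with probability $1/(2d)$ for each $j$. Take $J=1$ and $0<\alpha\le1/2$. For $\nu>0$, let $w_\nu$ be any minimizer of $\hat F_\theta(w,\mathcal S)+\nu\|w\|^2$ on $\mathcal W$.

**Proposition 3.** If $\theta=1$, then $F(w_\nu)\le\log2$ for every dataset and every $\nu$, and the adapted classifier makes no test errors. If $\theta=0$, then with probability at least $1/8$ we have $F(w_\nu)\to\infty$ as $\nu\to0$.

*Proof.* Let $\sigma$ be the sigmoid function. After adaptation, a query $\tilde z$ has margin

$$\langle w,\tilde z\rangle+\frac\alpha K\sum_{z\in\mathcal D}\sigma(-\langle w,z\rangle)\langle z,\tilde z\rangle.$$

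The second term lies in $(0,2\alpha]$.

Let $\theta=1$, and let $\pi_j$ be the frequency of $(e_j,1)$ in $\mathcal S$. Suppose $x_j<0$. The appearances of this vector as a query contribute at most $-\sigma(-1)\pi_j\le-\pi_j/4$ to $\partial\hat F_1/\partial x_j$. Its appearances in the support contribute at most $2\alpha\sigma'(x_j)\pi_j\le\pi_j/4$. The penalty has strictly negative derivative, so the point is not a minimizer. Hence $w_\nu$ has nonnegative coordinates, and every adapted margin is positive.

Let $\theta=0$. Consider the event that the first sample of $\mathcal S_1^{\rm in}$ is some $(e_j,1)$, that this vector occurs in no query half, and that the first sample of $\mathcal S_1^{\rm out}$ is $(0,1)$. Its probability is at least $\frac14(1-\frac1{2d})^{mn}\ge\frac18$.

On this event, every episode loss is nondecreasing in $x_j$. The episodes containing both of these samples have margin at most $1$. Therefore $\partial\hat F_0/\partial x_j\ge c'\sigma'(x_j)$ for some $c'>0$ that does not depend on $w$.

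Stationarity of $w_\nu$ gives $c'\sigma'(x_j)\le-2\nu x_j$, which forces $x_j\to-\infty$ as $\nu\to0$. Finally, $F(w_\nu)\ge(-x_j-1)/(2d)\to\infty$. $\blacksquare$

In this example, fixed-split training misclassifies the examples that appear only in the support halves, because doing so produces a larger update of the intercept. Redrawing removes this incentive, since those examples are then also evaluated as queries.
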